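\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cS}{\mathcal{S}}

\title{A short proof of the $2/\min\{m,n\}$ bound\\ on the capacity of connected sum-networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a directed acyclic network in which $n\geq 2$ terminals want the
sum, in a finite abelian group, of the messages of $m\geq 2$ sources, and
every source has a path to every terminal. Rai, Dey and Shenvi proved that
linear coding achieves the rate $2/\min\{m,n\}$, and that this is the capacity
of two networks with $m=n=3$. We give a short self-contained proof. The lower
bound follows from one edge-deletion argument and one explicit cyclic schedule,
without the reversibility theorem for network codes. We also show that, as a
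function of $\min\{m,n\}$ alone, the bound cannot be improved by more than a
factor of two.
\end{abstract}

\section{Introduction}

Network coding began with the discovery by Ahlswede et al.\ \cite{acly} that a
source can multicast at the min-cut rate if the relays process what they
receive. Linear processing is enough for this purpose \cite{lyc}. In a
{\it sum-network} there are $m$ sources and $n$ terminals, and each terminal
asks for the sum of the source messages. We call the network {\it connected}
if it has a path from each source to each terminal.

Ramamoorthy \cite{ram} proved that a connected sum-network with two sources or
two terminals supports rate $1$. This fails for $m=n=3$ \cite{rdk,lr}. Rai, Dey
and Shenvi then showed that every connected sum-network with
$\min\{m,n\}\geq 2$ has linear coding capacity at least $2/\min\{m,n\}$
\cite[Theorems 4 and 8]{rds}, and that two networks $\cS_3$ and $\cS_3'$ with
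$m=n=3$ have capacity exactly $2/3$ \cite[Theorem 6]{rds}. Later work
characterized the solvable networks with $m=n=3$ \cite{sd} and constructed
sum-networks of any positive rational capacity (see \cite{tr} and its
references).

The proof of the lower bound in \cite{rds} rests on two outside results. The
first is Ramamoorthy's theorem for two terminals. Its proof in \cite{ram}
builds a subgraph with unique source-terminal paths, by an induction on the
number of sources with three cases. The second is the reversibility theorem,
which turns a linear solution of a sum-network into one of the reverse network
\cite[Lemma 6]{rd}, using the dual code of \cite{kehm}. The simplest earlier
route that we know uses the greedy two-source code of Ramamoorthy and Langberg
\cite[Section IV]{rl} in place of the induction. Reversibility is then applied
twice: to pass from two sources to two terminals, and to handle $m<n$. Between
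these steps one solves the three-terminal case, and then treats even and odd
$n$ separately.

In this paper we prove the bound directly. With two sources or two terminals,
we show that {\it every} minimal connecting set of edges has unique
source-terminal paths, because a second path would make an edge redundant. On
such a set the relays only have to add. A single cyclic schedule then gives the
rate $2/\min\{m,n\}$ for all $m,n\geq 2$, over every finite abelian group.

Several ideas come from the earlier work. Adding along unique paths is from
\cite{ram}, where Lemma 2 gives the existence of a minimal subgraph with unique
paths to two terminals. Our choice of the edge to delete is a graph counterpart
of the greedy rule of \cite{rl}. Sending two sums and their total is from
\cite{rds}. So is the counting argument for $\cS_3$ and $\cS_3'$, which we
include in condensed form. None of the proofs below relies on a cited result.

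Section \ref{sec:model} fixes the model. Section \ref{sec:capacity} proves the
results of \cite{rds} stated above, followed by a separate result on how far
the lower bound can be from the truth. Section \ref{sec:disc} compares the
proofs.

\section{System model and definitions}
\label{sec:model}

We use the model of \cite{rds}. A network is a finite directed acyclic
multigraph with distinct sources $s_1,\ldots,s_m$ and terminals
$t_1,\ldots,t_n$. Sources have no incoming edges. An edge $e$ leads from
$tail(e)$ to $head(e)$. Paths are directed and may have length zero. The
alphabet is a nontrivial finite abelian group $G$.

In a $(k,l)$ {\it fractional network code}, the source $s_i$ has a message
$X_i\in G^k$, and each edge $e$ carries an element of $G^l$. This element is a
function of $X_i$ if $tail(e)=s_i$, and otherwise a function of the elements
entering $tail(e)$. The code is a {\it solution} if, for all values of the
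messages, each terminal can compute $\sum_i X_i$ from the elements entering it.
We call the $l$ coordinates of the edge vectors {\it slots}.

The {\it capacity} is the supremum of the rates $k/l$ of all solutions. The
{\it linear coding capacity} is the supremum over solutions whose edge and
decoding functions are linear, with $G$ regarded as a module over a given
commutative ring, such as a field or $\mathbb{Z}$. Our codes use only addition
and subtraction, so they are linear for every such choice. Being connected is
the condition written as ``min-cut $\geq 1$'' in \cite{rds}.

\section{Capacity of sum-networks}
\label{sec:capacity}

\subsection{The case of $\min\{m,n\}=2$}

Let $P$ and $Q$ be disjoint sets of nodes in a directed acyclic multigraph. A
set of edges {\it connects} $P$ to $Q$ if it contains a path from each node of
$P$ to each node of $Q$.

\begin{lemma}
\label{lem:unique}
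Suppose that $|P|=2$ or $|Q|=2$, and let $H$ be a minimal set of edges
connecting $P$ to $Q$. Then $H$ contains exactly one path from each node of $P$
to each node of $Q$.
\end{lemma}
\begin{IEEEproof}
Reversing the edges exchanges the roles of $P$ and $Q$, so let $P=\{a,b\}$.
Suppose that $H$ has two paths from, say, $a$ to some $q\in Q$. Traced back
from $q$, they part at two edges $e\neq e'$ with a common head $v$. In $H$, the
node $a$ reaches the tails of both edges. If $b$ reaches either tail in $H$,
name the edges so that it reaches $tail(e)$.

Every path in $H$ that starts in $P$ and uses $e'$ can now be rerouted to enter
$v$ by $e$. By acyclicity the new path enters $v$ only once, so it avoids $e'$.
Hence $H\setminus\{e'\}$ connects $P$ to $Q$, contrary to minimality.
\end{IEEEproof}

In a connected sum-network, let $P$ be a set of sources and $Q$ a set of
terminals, one of them of size two, and take any such $H$. Let each $s\in P$
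send a symbol $w_s\in G$ on its outgoing edges in $H$. Let every other node
send, on its outgoing edges in $H$, the sum of the symbols it receives. Edges
outside $H$ carry $0$. The sum arriving at a terminal contains $w_s$ once for
each path in $H$ from $s$ to that terminal. By Lemma \ref{lem:unique}, every
terminal in $Q$ therefore obtains $\sum_{s\in P}w_s$. We call this a
{\it slot from $P$ to $Q$}. If $\min\{m,n\}=2$, one such slot solves the
network.

\subsection{The case of $\min\{m,n\}\geq 2$}

\begin{theorem}[\cite{rds}, Theorems 4 and 8]
\label{th:lower}
Every connected sum-network with $r=\min\{m,n\}\geq 2$ has a $(2,r)$ linear
solution over $G$. So its linear coding capacity is at least $2/\min\{m,n\}$.
\end{theorem}
\begin{IEEEproof}
Write $X_i=(x_i,y_i)$, $x=\sum_i x_i$ and $y=\sum_i y_i$. Color the slots
$1,\ldots,r-1$ alternately with the colors $1$ and $2$, and give slot $r$ the
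color $3$. Assign slot $j$ to the indices $j$ and $j+1$, taken modulo $r$. Each
index then has two slots, and their colors differ.

If $n=r$, let slot $j$ go from all the sources to $\{t_j,t_{j+1}\}$. The source
$s_i$ sends $x_i$, $y_i$ or $x_i+y_i$ according as the color is $1$, $2$ or
$3$. Each terminal receives two of $x$, $y$ and $x+y$, and so recovers $(x,y)$.

If $m=r$, let slot $j$ go from $\{s_j,s_{j+1}\}$ to all the terminals. The
source $s_i$ takes $(w_{i1},w_{i2},w_{i3})$ to be
\[
(0,\,y_i-x_i,\,x_i),\quad (x_i-y_i,\,0,\,y_i)\quad\mbox{or}\quad (x_i,\,y_i,\,0)
\]
according as the color missing from its two slots is $1$, $2$ or $3$. It sends
$w_{ic}$ in its slot of color $c$. The entry that it does not send is zero, so
by adding up the slots of color $c$ each terminal obtains $W_c=\sum_i w_{ic}$.
All three triples satisfy $w_{i1}+w_{i3}=x_i$ and $w_{i2}+w_{i3}=y_i$. Hence
$(x,y)=(W_1+W_3,\,W_2+W_3)$.
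\end{IEEEproof}

\subsection{The case of $m=n=3$}

The network $\cS_3$ consists of the edges
\[
(s_i,u_i),\ (s_3,u_i),\ (u_i,v_i),\ (v_i,t_i),\ (v_i,t_3)
\]
for $i=1,2$, together with $(s_1,t_2)$ and $(s_2,t_1)$. To obtain $\cS_3'$,
subdivide $(s_2,t_1)$ by a node $u_3$, and add the edges $(s_1,u_3)$ and
$(s_1,t_1)$.

\begin{theorem}[\cite{rds}, Theorem 6]
\label{th:s3}
For both $\cS_3$ and $\cS_3'$, the capacity and the linear coding capacity
equal $2/3$.
\end{theorem}
\begin{IEEEproof}
Both networks are connected, so Theorem \ref{th:lower} gives a linear solution
of rate $2/3$. Now take any $(k,l)$ solution of either network, with
$f(X_1,X_3)$ on $(u_1,v_1)$ and $g(X_2,X_3)$ on $(u_2,v_2)$. The inputs of
$t_1$, $t_2$ and $t_3$ are functions of $(f,X_1,X_2)$, $(g,X_1)$ and $(f,g)$
respectively.

Suppose that the message triples $(a,b,c)$ and $(a',b',c')$ give the same pair
$(f,g)$. Decoding at $t_3$ forces $a+b+c=a'+b'+c'$. The terminal $t_2$ cannot
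tell $(a,b,c)$ from $(a,b',c')$, so $b+c=b'+c'$, and thus $a=a'$. Now $t_1$
cannot tell $(a,b,c)$ from $(a,b,c')$, so $c=c'$, and thus $b=b'$. Therefore
$(f,g)\colon G^{3k}\to G^{2l}$ is injective, and $k/l\leq 2/3$.
\end{IEEEproof}

\subsection{The case of $m,n>3$}

The proof of the results of \cite{rds} is now complete. That paper suspected
the bound of Theorem \ref{th:lower} to be very loose for larger networks. We
add that no bound depending only on $\min\{m,n\}$ can gain more than a factor
of two. The bottleneck layout below, and the isolation of a message by
subtracting partial sums, follow \cite{tr}.

\begin{theorem}
\label{th:upper}
For every $r>3$ there is a connected sum-network with $m=r\leq n$ whose
capacity over every $G$ is at most $2/\lceil r/2\rceil\leq 4/r$.
\end{theorem}
\begin{IEEEproof}
Put $h=\lceil r/2\rceil$, and let $A$ and $B$ range over the $h$-element
subsets of $U=\{1,\ldots,2h-1\}$. For each $A$, take an edge $(u_A,v_A)$, with
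edges into $u_A$ from the sources $s_i$, $i\in A$. Take also a terminal $t_A$
fed by $v_A$ and by the sources $s_i$, $i\in U\setminus A$. For each pair with
$|A\cap B|=1$, and hence $A\cup B=U$, take a terminal fed by $v_A$ and $v_B$.
If $r$ is even, join one more source to all the terminals; we fix its message
to $0$ below. The network is connected, with $r$ sources and at least
$2h\geq r$ terminals.

Given a $(k,l)$ solution, let $Y_A$ be the vector on $(u_A,v_A)$. Let the
$X_i$, $i\in U$, be independent and uniform, and take logarithms to the base
$|G|$. Decoding at $t_A$, with the messages outside $A$ set to $0$, shows that
$Y_A$ determines $\sum_{j\in A}X_j$. So if $A\cap B=\{i\}$, the pair
$(Y_A,Y_B)$ determines
\[
\sum_{j\in A}X_j+\sum_{j\in B}X_j-\sum_{j\in U}X_j=X_i .
\]
Since $Y_A$ and $Y_B$ are independent given $X_i$,
\[
k=I(X_i;Y_A,Y_B)\leq I(X_i;Y_A)+I(X_i;Y_B).
\]
Each pair $(A,i)$ with $i\in A$ has exactly one partner $(B,i)$ of this kind.
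So the average of $I(X_i;Y_A)$ over these pairs is at least $k/2$, and some $A$
satisfies
\[
hk/2\leq\sum_{i\in A}I(X_i;Y_A)\leq I\big((X_i)_{i\in A};Y_A\big)\leq l .
\]
The middle inequality uses the independence of the messages. Thus
$k/l\leq 2/h$.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

Table \ref{table:compare} sets the proof of Theorem \ref{th:lower} beside the
earlier route through \cite{rl}, \cite{rd} and \cite{rds}. The main saving is
that Lemma \ref{lem:unique} speaks only of paths. It covers two sources and two
terminals at once, and no code has to be carried from a network to its reverse.
The two schedules in Theorem \ref{th:lower} are transposes of each other, as
reversibility would suggest, but each is checked by inspection.

\begin{table}[h]
\centering
\caption{The steps in the proof of the lower bound}
\label{table:compare}
\begin{tabular}{|l||l|l|}
\hline
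Case & Earlier route & This paper\\\hline\hline
$m=2$ & Greedy code & Lemma \ref{lem:unique}\\\cline{1-2}
$n=2$ & Reversibility theorem & \\\hline
$m\geq n=3$ & Three-slot code & Cyclic schedule\\\cline{1-2}
$m\geq n$, $n$ even & Pairs & of Theorem \ref{th:lower}\\\cline{1-2}
$m\geq n$, $n$ odd & Pairs and a triple & \\\cline{1-2}
$m<n$ & Reversibility theorem & \\\hline
\end{tabular}
\end{table}

By Theorems \ref{th:lower}--\ref{th:upper}, the infimum of the capacities of
connected sum-networks with $\min\{m,n\}=r$ is $2/3$ for $r=3$, and lies
between $2/r$ and $4/r$ for $r>3$. We have not determined its exact value for
$r>3$. The networks of Theorem \ref{th:upper} have exponentially many
terminals, so that theorem does not exclude a much better lower bound when $m$
and $n$ are comparable.

\end{document}
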